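\documentclass[10pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\ggt}{\mat{g}\mat{g}^T}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Extremal upper tail bounds for norms of Gaussian sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\footnotesize
{\bf Abstract}: Let $\mat{A}$ be positive semidefinite and let $\mat{Z}$ be a real standard Gaussian matrix with $m$ columns. For every unitarily invariant norm, we prove that majorization of the spectrum of $\mat{A}$ orders the upper tail probabilities of the norm of $\mat{Z}^T\mat{A}\mat{Z}$, provided that the probability for the majorizing spectrum is at most $\Pr(\chi^2_m>m+2)$. This level exceeds $0.083$ for all $m$ and tends to $1/2$, the best possible limit. In this range, a white Wishart matrix is the exact worst case for a given integer effective rank. For the 2-norm we also order the upper tails of $\mat{A}^{1/2}\mat{Z}\mat{B}^{1/2}$ in both spectra, at probabilities up to $10^{-3}$. At those probabilities this gives an exact tail version of the Chevet--Gordon inequality for integer stable ranks.
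\end{quote}

\section{Introduction}

Let $\mat{A}\in\R^{n\times n}$ be symmetric positive semidefinite (SPSD), and let $\mat{Z}\in\R^{n\times m}$ have independent $N(0,1)$ entries. We call
\[
\mat{Z}^T\mat{A}\mat{Z}\in\R^{m\times m}
\]
the {\em Gaussian sketch} of $\mat{A}$. Its trace, divided by $m$, is the Gaussian trace estimator. Its nonzero eigenvalues are those of the Wishart matrix $\mat{A}^{1/2}\mat{Z}\mat{Z}^T\mat{A}^{1/2}$, so its 2-norm is the largest-root statistic of principal component analysis. The same norm enters the analysis of randomized low-rank approximation, where the standard tool is the Chevet--Gordon inequality combined with Gaussian concentration.

\begin{theorem}[\cite{chevet,gordon}; see {\cite[Props.~10.1, 10.3]{hmt}}]\label{thm:chevet}
For fixed matrices $\mat{S},\mat{R}$ of compatible sizes and $u>0$,
\[
\Pr\big(\|\mat{S}\mat{Z}\mat{R}\|_2>\|\mat{S}\|_F\|\mat{R}\|_2+\|\mat{S}\|_2\|\mat{R}\|_F+u\|\mat{S}\|_2\|\mat{R}\|_2\big)\le e^{-u^2/2}.
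\]
\end{theorem}

This bound uses two norms of each matrix. We ask for the best bound that the same information allows, and for the matrices that attain it.

\subsection{Extremal bounds}

Hallman \cite{hallman} studied this question for the trace of the sketch. He ordered the spectra by majorization, showed that a greater spectrum has heavier tails, and identified the greatest spectrum with a given effective rank. The proof relies on the trace being a sum of independent Gamma variables, so that its Laplace transform factors. The largest eigenvalue has no such representation.

We show that, for upper tails, the ordering is a property of the whole sketch.
\begin{itemize}
\item Theorem \ref{thm:main}: majorization orders the upper tails of {\em every} unitarily invariant norm of $\mat{Z}^T\mat{A}\mat{Z}$. This covers the largest eigenvalue, the sum of the $k$ largest eigenvalues, and all Schatten norms.
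\item Theorem \ref{thm:two}: majorization in both $\mat{A}$ and $\mat{B}$ orders the upper tails of $\|\mat{A}^{1/2}\mat{Z}\mat{B}^{1/2}\|_2$.
\end{itemize}
Within the tail regions defined next, both results compare the probabilities themselves, with no constant factor and no shift of the threshold.

\subsection{The tail}

We describe the tail region by a probability level. Theorem \ref{thm:main} applies when the tail probability for the majorizing spectrum is at most
\begin{equation}\label{eq:delta}
\delta_m:=\Pr(\chi^2_m>m+2).
\end{equation}
For example, $\delta_1\approx0.083$, $\delta_2\approx 0.135$ and $\delta_{10}\approx0.285$. The level does not depend on $n$, the spectrum or the norm. For Theorem \ref{thm:two} the level is $10^{-3}$ in all dimensions.

\subsection{The extremal matrices}

The {\em effective rank} of a nonzero SPSD matrix is $\tr(\mat{A})/\|\mat{A}\|_2$. The {\em stable rank} of a nonzero matrix is $\|\mat{S}\|_F^2/\|\mat{S}\|_2^2$. Among SPSD matrices with trace one and effective rank at least $r\geq1$, the greatest spectrum belongs to
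\begin{equation}\label{eq:Arel}
\mat{A}_{\mathrm{rel}}(r)=\tfrac1r\diag\big(\mat{I}_{\lfloor r\rfloor},\,r-\lfloor r\rfloor,\,\mat{0}\big).
\end{equation}
This is the worst case for the trace in \cite{hallman}. By Theorem \ref{thm:main}, in the tail region it is the worst case for all unitarily invariant norms at once. For integer $r$ its sketch is a scaled white Wishart matrix with $r$ degrees of freedom. In the setting of Theorem \ref{thm:chevet} with integer stable ranks, the extremal $\mat{S}$ and $\mat{R}$ are multiples of orthogonal projectors.

\subsection{Related work}

The closest results concern the trace. Majorization for tails of Gamma sums goes back to Bock, Diaconis, Huffer and Perlman \cite{bock} and was developed in \cite{szekely,roosta,hallman}. Berschneider and B\"ottcher \cite{bb} give a scalar extremal bound under a cap on the weights, and they also describe its range by a probability level, with one step checked numerically. We know of no earlier theorem of this kind for the other norms of the sketch.

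Some weaker or different comparisons are available for those norms. Expectations of increasing convex functions of the norm are convex and symmetric in the spectrum, and hence are ordered by majorization. This argument does not reach probabilities. The (B)-theorem of Cordero-Erausquelin, Fradelizi and Maurey \cite{cfm} orders the probabilities at every threshold when the {\em logarithms} of the eigenvalues are majorized. That hypothesis fixes the determinant, so it does not lead to \eqref{eq:Arel}. Eaton and Perlman \cite{eaton} prove Schur-convexity in the noncentrality parameters. Fogarty \cite{fogarty} compares Gaussian upper tails when one covariance dominates the other in the semidefinite order.

Our main outside tool is Ehrhard's inequality \cite{ehrhard}. Its use for convex functions of Gaussian and chi-squared variables follows Paouris and Valettas \cite{pv,valettas}. The crossing argument in Lemma \ref{lem:radial} is of the type studied by Karlin and Novikoff \cite{karlin}. The constant in that lemma was suggested, for $m=2$, by Chen's convexity theorem \cite{chen}.

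\section{Majorization}

For nonnegative vectors, $\bmu\preceq_w\blam$ means that for each $k$ the sum of the $k$ largest entries of $\bmu$ is at most the corresponding sum for $\blam$. If the totals also agree, we write $\bmu\preceq\blam$. Vectors and matrices of unequal size are extended by zeros, and $\blam_{\mat{A}}$ denotes the spectrum of $\mat{A}$.

We use two standard facts \cite[2.B.1, 5.A.9]{moa}. If $\bmu\preceq\blam$, then $\bmu$ is obtained from $\blam$ by finitely many {\em transfers}, each replacing a pair of entries $(c+t,c-t)$ by $(c+t',c-t')$ with $|t'|\le t$. If $\bmu\preceq_w\blam$, then $\bmu\le\bnu$ entrywise for some $\bnu\preceq\blam$.

The next lemma reduces a majorization theorem to two local inequalities. It is proved in Appendix \ref{app:criterion}.

\begin{lemma}\label{lem:criterion}
Let $T:[0,\infty)^n\to[0,1]$ be continuous, symmetric, nondecreasing in each coordinate, and $C^2$ on $(0,\infty)^n$. Assume that $T(\mat{0})=0$ and that $s\mapsto T(s\blam)$ is strictly increasing for $\blam\neq\mat{0}$. Suppose there are $\delta,\kappa>0$ such that, at every point of $(0,\infty)^n$ where $T\le\delta$,
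\begin{subequations}
\begin{align}
\partial_1^2T&\ge0,\label{eq:pure}\\
2\,\partial_1\partial_2T&\le\kappa\,\frac{\partial_1T-\partial_2T}{\lambda_1-\lambda_2}\qquad\text{if }\lambda_1\ne\lambda_2.\label{eq:mixed}
\end{align}
\end{subequations}
If $\bmu\preceq_w\blam$ and $T(\blam)\le\delta$, then $T(\bmu)\le T(\blam)$.
\end{lemma}

\section{Weighted Wishart matrices}

By rotational invariance, the sketch of a matrix with spectrum $\blam$ is distributed as
\begin{equation}\label{eq:W}
\mat{W}_{\blam}=\sum_{i=1}^n\lambda_i\mat{g}_i\mat{g}_i^T,
\end{equation}
where the $\mat{g}_i\in\R^m$ are independent standard Gaussian vectors. We measure its size by a function $N$ of one of two types:
\begin{itemize}
\item[(U)] $N$ is a unitarily invariant norm;
\item[(S)] $N(\mat{X})=\lambda_{\max}(\mat{B}^{1/2}\mat{X}\mat{B}^{1/2})$ for a positive definite $\mat{B}$.
\end{itemize}
Monotonicity and convexity for matrices refer to the semidefinite order. In both cases $N$ is convex and nondecreasing on the SPSD cone. In case (S) this holds on all symmetric matrices.

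\subsection{Basic properties}

Fix $x>0$ and put
\begin{equation}\label{eq:T}
T(\blam):=\Pr\big(N(\mat{W}_{\blam})>x\big).
\end{equation}
This function satisfies the standing assumptions of Lemma \ref{lem:criterion}. Symmetry and monotonicity are clear. For $\blam\ne\mat{0}$, polar coordinates express $N(\mat{W}_{\blam})$ as a $\chi^2_{nm}$ variable times an independent positive variable. This gives continuity and strict increase along rays. For positive $\blam$, $T$ is the integral of a fixed indicator against the joint density of the vectors $\sqrt{\lambda_i}\,\mat{g}_i$. Hence $T$ is smooth there, and its derivatives are obtained by differentiating the density.

Inequality \eqref{eq:mixed} needs no restriction to the tail (proof in Appendix \ref{app:mixed}).

\begin{lemma}\label{lem:mixed}
For $n\geq3$, the function \eqref{eq:T} satisfies \eqref{eq:mixed} throughout $(0,\infty)^n$, with $\kappa=m$ in case (U) and $\kappa=1$ in case (S).
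\end{lemma}

\subsection{Ehrhard's inequality}

Write $\gamma$ for the standard Gaussian measure in any dimension. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The letter $\xi$ always denotes a standard normal variable independent of everything else.

\begin{theorem}[\cite{ehrhard}]\label{thm:ehrhard}
Let $C_u\subsetneq\R^d$ be closed sets, indexed by $u$ in a convex set, such that $\{(u,\mat{g}):\mat{g}\in C_u\}$ is convex. Then $u\mapsto\Phi^{-1}(\gamma(C_u))\in[-\infty,\infty)$ is concave.
\end{theorem}

We record two familiar consequences.

\begin{lemma}\label{lem:ball}
Let $C$ be closed and convex, with $\gamma(C)=\Phi(\eta)$ and $0<\eta<\infty$. Then $C$ contains the centered ball of radius $\eta$. The function $h(s)=\Phi^{-1}(\gamma(sC))$ is concave for $s>0$, and $h'(1)\ge\eta$.
\end{lemma}
\begin{proof}
If $C$ missed a point of the ball, it would lie in a half-space of measure less than $\Phi(\eta)$. Concavity follows from Theorem \ref{thm:ehrhard}. Since $sC$ contains the ball of radius $s\eta$, we have $\liminf_{s\to\infty}h(s)/s\ge\eta$. Concavity then gives $h'(1)\geq\eta$.
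\end{proof}

\begin{lemma}\label{lem:zeta}
Let $\mat{W}_0$ be a nonempty partial sum of \eqref{eq:W} with positive weights. Define
\[
\zeta(\mat{Y}):=\Phi^{-1}\big(\Pr(N(\mat{W}_0+\mat{Y})>x)\big),
\]
for SPSD $\mat{Y}$ in case (U) and for symmetric $\mat{Y}$ in case (S). Then $\zeta$ is convex, nondecreasing and lower semicontinuous, with values in $(-\infty,\infty]$. In case (U) it depends only on the eigenvalues of $\mat{Y}$.
\end{lemma}
\begin{proof}
The map $\mat{g}\mapsto\ggt$ is convex. So $N(\mat{W}_0+\mat{Y})$ is jointly convex in $\mat{Y}$ and the vectors $\mat{g}_i$, and it is unbounded in the latter. Theorem \ref{thm:ehrhard} shows that $-\zeta$ is concave and never $+\infty$. The other claims follow from the monotonicity of $N$, Fatou's lemma, and the orthogonal invariance of the law of $\mat{W}_0$.
\end{proof}

Taking $\mat{W}_0=\sum_{i\ge2}\lambda_i\mat{g}_i\mat{g}_i^T$ gives
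\begin{equation}\label{eq:onerow}
T(s\lambda_1,\lambda_2,\dots,\lambda_n)=\E\,\Phi\big(\zeta(s\lambda_1\mat{g}_1\mat{g}_1^T)\big).
\end{equation}
The other eigenvalues now appear only through $\zeta$. This is why the tail levels do not depend on $n$.

\section{Majorization theorems}

\subsection{Unitarily invariant norms}

\begin{theorem}\label{thm:main}
Let $N$ be a unitarily invariant norm on $\R^{m\times m}$, and let $\mat{A},\mat{A}'$ be SPSD with $\blam_{\mat{A}}\preceq_w\blam_{\mat{A}'}$. Then
\[
\Pr\big(N(\mat{Z}^T\mat{A}\mat{Z})>x\big)\le\Pr\big(N(\mat{Z}^T\mat{A}'\mat{Z})>x\big)
\]
for every $x>0$ at which the right-hand side is at most $\delta_m$.
\end{theorem}

In particular, for $0<\delta\le\delta_m$ the $(1-\delta)$-quantile of the norm is a Schur-convex function of the spectrum. The remaining ingredient of the proof is one-dimensional (proof in Appendix \ref{app:radial}).

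\begin{lemma}\label{lem:radial}
Let $V\sim Gamma(a,1)$ with $a>0$, and let $\zeta:[0,\infty)\to(-\infty,\infty]$ be convex and nondecreasing. Put $t(s)=\E\,\Phi(\zeta(sV))$. If $t(1)\le\Pr(V>a+1)$, then $t''(1)\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Extend the spectra so that $n\ge3$. By Lemma \ref{lem:zeta}, the integrand in \eqref{eq:onerow} depends on $\mat{g}_1$ only through $V=\|\mat{g}_1\|^2/2\sim Gamma(m/2,1)$. Apply Lemma \ref{lem:radial} to $v\mapsto\zeta(2\lambda_1v\,\mat{e}_1\mat{e}_1^T)$. Since $\Pr(V>m/2+1)=\delta_m$, this gives \eqref{eq:pure} wherever $T\le\delta_m$. Lemma \ref{lem:mixed} gives \eqref{eq:mixed}, and Lemma \ref{lem:criterion} completes the proof.
\end{proof}

\subsubsection{Locating the tail}

\begin{proposition}\label{prop:sharp}
We have $\delta_m>0.083$ for every $m$, and $\delta_m\to1/2$. Theorem \ref{thm:main} becomes false if $\delta_m$ is replaced by any number greater than $\delta_{2m}$.
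\end{proposition}
\begin{proof}
Let $f$ be the $\chi^2_{m+2}$ density, which decreases beyond $m$. Since $\Pr(\chi^2_{m+2}>y)=\Pr(\chi^2_m>y)+2f(y)$,
\[
\delta_{m+2}-\delta_m=2f(m+2)-\int_{m+2}^{m+4}f(y)\,dy>0.
\]
Thus $\delta_m\ge\min(\delta_1,\delta_2)=2\Phi(-\sqrt3)>0.083$. The limit follows from the central limit theorem.

For the last claim take the trace norm and $n=2$. The Laplace transform identity in \cite[App.~A.1]{hallman} reads
\[
\tfrac{d}{dt}T(1+t,1-t)=-4mt\,f_t'(x),
\]
where $f_t$ is the density of $(1+t)X+(1-t)X'$ for independent $X,X'\sim\chi^2_{m+2}$. We have $f_0'(x)>0$ for $0<x<2m+2$. For such $x$ and small $t>0$, therefore, $T(1+t,1-t)<T(1,1)$. As $x\uparrow2m+2$, the value $T(1,1)$ tends to $\delta_{2m}$.
\end{proof}

So the best level valid for all unitarily invariant norms lies in $[\delta_m,\delta_{2m}]$, and both endpoints tend to $1/2$.

\subsection{Weights on both sides}

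\begin{theorem}\label{thm:two}
Let $\mat{A},\mat{A}',\mat{B},\mat{B}'$ be SPSD with $\blam_{\mat{A}}\preceq_w\blam_{\mat{A}'}$ and $\blam_{\mat{B}}\preceq_w\blam_{\mat{B}'}$. Then
\[
\Pr\big(\|\mat{A}^{1/2}\mat{Z}\mat{B}^{1/2}\|_2^2>x\big)\le\Pr\big(\|(\mat{A}')^{1/2}\mat{Z}(\mat{B}')^{1/2}\|_2^2>x\big)
\]
for every $x>0$ at which the right-hand side is at most $10^{-3}$.
\end{theorem}

Here $\zeta$ is not orthogonally invariant. Lemma \ref{lem:radial} cannot be applied separately to each direction of $\mat{g}_1$, since the conditional tail probability may be large in some directions. The following lemma replaces it (proof in Appendix \ref{app:general}).

\begin{lemma}\label{lem:general}
Let $\zeta$ be a convex, nondecreasing, lower semicontinuous function from the symmetric $m\times m$ matrices to $(-\infty,\infty]$. For a standard Gaussian $\mat{g}\in\R^m$, put $t(s)=\E\,\Phi(\zeta(s\ggt))$. If $t(1)\le10^{-3}$, then $t''(1)\ge0$.
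\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:two}]
First suppose that $\mat{B}=\mat{B}'$. The case $\mat{B}=\mat{0}$ is trivial. Otherwise we may diagonalize $\mat{B}$ and discard its zero eigenvalues, which puts us in case (S). Extend the spectra so that $n\geq3$. Lemma \ref{lem:general} and \eqref{eq:onerow} give \eqref{eq:pure} wherever $T\le10^{-3}$. Lemmas \ref{lem:mixed} and \ref{lem:criterion} then give the claim.

In general, use this case to pass from $(\mat{A}',\mat{B}')$ to $(\mat{A},\mat{B}')$. The probability is still at most $10^{-3}$. After transposing, use it again to pass to $(\mat{A},\mat{B})$.
\end{proof}

\section{Application to sketching and covariance matrices}

Let $\mat{G}_{r,k}$ denote an $r\times k$ standard Gaussian matrix.

\begin{corollary}\label{cor:eff}
Let $\mat{A}\neq\mat{0}$ be SPSD with effective rank at least $r\ge1$, and let $N$ be a unitarily invariant norm. Then
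\[
\Pr\big(N(\mat{Z}^T\mat{A}\mat{Z})>x\tr(\mat{A})\big)\le\Pr\big(N(\mat{Z}^T\mat{A}_{\mathrm{rel}}(r)\mat{Z})>x\big)
\]
whenever the right-hand side is at most $\delta_m$. For integer $r$, the right-hand side equals $\Pr(N(\mat{G}_{r,m}^T\mat{G}_{r,m})>rx)$.
\end{corollary}
\begin{proof}
The $k$ largest eigenvalues of $\mat{A}/\tr(\mat{A})$ sum to at most $\min(k/r,1)$, which is the corresponding sum for \eqref{eq:Arel}. Apply Theorem \ref{thm:main}.
\end{proof}

For the trace norm this is the upper-tail comparison of \cite{hallman}, on an explicit range. The next corollary is the exact form of Theorem \ref{thm:chevet}.

\begin{corollary}\label{cor:chevet}
Let $\mat{S}$ and $\mat{R}$ be nonzero, with stable ranks at most the integers $r$ and $k$, respectively. Then
\[
\Pr\big(\|\mat{S}\mat{Z}\mat{R}\|_2>u\,\|\mat{S}\|_2\|\mat{R}\|_2\big)\le\Pr\big(\|\mat{G}_{r,k}\|_2>u\big)
\]
whenever the right-hand side is at most $10^{-3}$. If $\mat{R}=\mat{I}_k$, the level $10^{-3}$ may be replaced by $\delta_k$. Equality holds for orthogonal projectors of ranks $r$ and $k$.
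\end{corollary}
\begin{proof}
The spectra of $\mat{S}^T\mat{S}/\|\mat{S}\|_2^2$ and $\mat{R}\mat{R}^T/\|\mat{R}\|_2^2$ are weakly majorized by those of $\mat{I}_r$ and $\mat{I}_k$. Apply Theorem \ref{thm:two}, or Theorem \ref{thm:main} when $\mat{R}=\mat{I}_k$.
\end{proof}

To see the gain, fix a failure probability $\delta\le10^{-3}$ and let $r=k$. Theorem \ref{thm:chevet} requires $u=2\sqrt r+\sqrt{2\log(1/\delta)}$. By Johnstone's limit theorem \cite{johnstone}, $(\|\mat{G}_{r,r}\|_2^2-4r)/r^{1/3}$ converges in distribution, so Corollary \ref{cor:chevet} requires only $u=2\sqrt r+O(r^{-1/6})$. Any finite-sample upper tail bound for $\|\mat{G}_{r,k}\|_2$ transfers in the same way, with unchanged constants, once that bound is at most $10^{-3}$.

The corollary also identifies a least favorable covariance. Consider $m$ independent observations from $N(\mat{0},\mat{A})$ and the composite null hypothesis $\|\mat{A}\|_2\le1$, $\tr(\mat{A})\le r$, with an integer $r\le n$. Reject when the largest eigenvalue of the scatter matrix exceeds the $(1-\delta)$-quantile of $\|\mat{G}_{r,m}\|_2^2$. For $0<\delta\le\delta_m$ this test has size exactly $\delta$. The level $\delta=0.05$ is covered for every sample size.

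\section{Conclusion}

For the upper tails treated here, the worst case over all spectra with given summary statistics is a single explicit matrix. In these ranges, Corollaries \ref{cor:eff} and \ref{cor:chevet} cannot be improved without further information about the spectrum.

Several questions remain. We have not treated lower tails, such as that of the smallest eigenvalue of the sketch, or indefinite $\mat{A}$. In both cases the relevant sets are not convex, so Ehrhard's inequality does not apply. We make no claim about the finer thresholds conjectured for the trace in \cite{hallman}. With weights on both sides we cover only the 2-norm, and the level $10^{-3}$ has not been optimized.

\appendix
\section{Proofs}

\subsection{The majorization criterion}\label{app:criterion}

\begin{proof}[Proof of Lemma \ref{lem:criterion}]
First let $\blam$ be positive. The set $\Pi=\{\bnu:\bnu\preceq\blam\}$ is a compact subset of $(0,\infty)^n$.

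Suppose that $T\le\delta$ on all of $\Pi$. Along a transfer in $\Pi$, put $\psi(t)=T(c+t,c-t,\nu_3,\dots,\nu_n)$. This function is even. By symmetry, \eqref{eq:pure} holds in every coordinate. Hence for $t>0$,
\[
\psi''=\partial_1^2T+\partial_2^2T-2\,\partial_1\partial_2T\ge-\frac{\kappa}{2t}\,\psi'.
\]
So $t^{\kappa/2}\psi'(t)$ is nondecreasing. It vanishes at $0$, and therefore $\psi'\ge0$. Transfers do not increase $T$, and $\max_\Pi T=T(\blam)$.

Now assume only that $T(\blam)\le\delta$. The function $M(s)=\max_{\bnu\in\Pi}T(s\bnu)$ is continuous, with $M(0)=0$. If $M(1)>\delta$, then $M(s)=\delta$ for some $s\in(0,1)$. The previous paragraph, applied to $s\blam$, gives $T(s\blam)=\delta\ge T(\blam)$. This contradicts strict increase along rays. So $M(1)\le\delta$, and again $\max_\Pi T=T(\blam)$.

Finally let $\blam\neq\mat{0}$ be nonnegative; the case $\blam=\mat{0}$ is trivial. Choose $\bnu$ with $\bmu\le\bnu\preceq\blam$. For $0<s<1$ and small $\varepsilon>0$ we have $T(s\blam+\varepsilon\mat{1})<\delta$, so $T(s\bnu+\varepsilon\mat{1})\le T(s\blam+\varepsilon\mat{1})$. Letting $\varepsilon\to0$ and then $s\to1$ gives $T(\bmu)\le T(\bnu)\le T(\blam)$.
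\end{proof}

\subsection{The mixed derivative}\label{app:mixed}

\begin{proof}[Proof of Lemma \ref{lem:mixed}]
Let $\mat{W}_0=\sum_{i\ge3}\lambda_i\mat{g}_i\mat{g}_i^T$, and let $\mat{G}$ be the $2\times m$ matrix with rows $\mat{g}_1^T,\mat{g}_2^T$. For positive definite $\mat{D}$, define
\[
\mathcal{T}(\mat{D})=\Pr\big(N(\mat{W}_0+\mat{G}^T\mat{D}\mat{G})>x\big),\qquad
\mat{D}=\begin{bmatrix}\lambda_1&\varepsilon\\ \varepsilon&\lambda_2\end{bmatrix}.
\]
This function is smooth, because the columns of $\mat{D}^{1/2}\mat{G}$ are independent $N(\mat{0},\mat{D})$ vectors. It equals $T$ with its first two arguments replaced by the eigenvalues of $\mat{D}$. For $\lambda_1\ne\lambda_2$, these eigenvalues are $\lambda_1+\varepsilon^2/(\lambda_1-\lambda_2)$ and $\lambda_2-\varepsilon^2/(\lambda_1-\lambda_2)$, up to $O(\varepsilon^4)$. Hence
\[
\partial_\varepsilon^2\mathcal{T}\big|_{\varepsilon=0}=2\,\frac{\partial_1T-\partial_2T}{\lambda_1-\lambda_2}.
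\]
It suffices to prove that
\begin{equation}\label{eq:box}
(\kappa\,\partial_\varepsilon^2-4\,\partial_1\partial_2)\mathcal{T}\ge0\quad\text{at }\varepsilon=0.
\end{equation}

{\em Case (U).} Put $\mat{Y}=\lambda_1\mat{g}_1\mat{g}_1^T+\lambda_2\mat{g}_2\mat{g}_2^T$ and $H=\Phi(\zeta(\mat{Y}))$, with $\zeta$ as in Lemma \ref{lem:zeta}. Differentiating the Gaussian density at $\varepsilon=0$ gives
\begin{align*}
\lambda_1\lambda_2\,\partial_\varepsilon^2\mathcal{T}&=\E\big[H\big((\mat{g}_1^T\mat{g}_2)^2-\|\mat{g}_1\|^2-\|\mat{g}_2\|^2+m\big)\big],\\
4\lambda_1\lambda_2\,\partial_1\partial_2\mathcal{T}&=\E\big[H(\|\mat{g}_1\|^2-m)(\|\mat{g}_2\|^2-m)\big].
\end{align*}
Let $c$ be the cosine of the angle between $\mat{g}_1$ and $\mat{g}_2$. Then
\[
\lambda_1\lambda_2(m\,\partial_\varepsilon^2-4\,\partial_1\partial_2)\mathcal{T}=\E\big[H\,\|\mat{g}_1\|^2\|\mat{g}_2\|^2(mc^2-1)\big].
\]
This vanishes for $m=1$. For $m\geq2$, condition on the two lengths. They are independent of $c$, and $\E c^2=1/m$. The two leading eigenvalues of $\mat{Y}$ have a fixed sum and have product $\lambda_1\lambda_2\|\mat{g}_1\|^2\|\mat{g}_2\|^2(1-c^2)$. The spectrum of $\mat{Y}$ therefore increases with $c^2$ in the majorization order. Since $\zeta$ is a symmetric convex function of the eigenvalues, $H$ is a nondecreasing function of $c^2$. Its conditional covariance with $c^2$ is nonnegative, which proves \eqref{eq:box} with $\kappa=m$.

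{\em Case (S).} For $m=1$ this is case (U), so let $m\ge2$. The operator $\Box=\partial_\varepsilon^2-4\,\partial_1\partial_2$ is a multiple of Cayley's determinantal operator: for symmetric $\mat{Q}$,
\[
\Box\, e^{\tr(\mat{Q}\mat{D})}=-4\det(\mat{Q})\,e^{\tr(\mat{Q}\mat{D})}.
\]
Consequently a change of variables $\mat{D}\mapsto\mat{M}^{1/2}\mat{D}\mat{M}^{1/2}$, with $\mat{M}$ positive definite, multiplies $\Box$ by $\det\mat{M}>0$.

In the coordinates $p=(\lambda_1+\lambda_2)/2$ and $q=(\lambda_1-\lambda_2)/2$, we have $\Box=\partial_\varepsilon^2+\partial_q^2-\partial_p^2$. Also $\lambda_{\max}(\mat{D})=p+\rho$, where $\rho=\sqrt{q^2+\varepsilon^2}$. For smooth nondecreasing $h$,
\[
\Box\,h(p+\rho)=h'(p+\rho)/\rho\ge0.
\]
This holds in the sense of distributions, since the gradient is locally bounded and so the axis $\rho=0$ contributes nothing. Let $h$ tend boundedly to the indicator of $(1,\infty)$. We obtain, for each positive definite $\mat{M}$,
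\begin{equation}\label{eq:cone}
\Box\,\mathbf{1}\{\lambda_{\max}(\mat{M}^{1/2}\mat{D}\mat{M}^{1/2})>1\}\ge0
\end{equation}
as a distribution in $\mat{D}$.

Condition on $\mat{W}_0$ and put $\mat{P}=x\mat{B}^{-1}-\mat{W}_0$. The event defining $\mathcal{T}$ says that $\mat{P}-\mat{G}^T\mat{D}\mat{G}$ is not SPSD. If $\mat{P}$ is not positive definite, this has conditional probability one for every positive definite $\mat{D}$. Otherwise it is the event in \eqref{eq:cone} with $\mat{M}=\mat{G}\mat{P}^{-1}\mat{G}^T$, which is almost surely positive definite. Averaging \eqref{eq:cone} gives $\Box\mathcal{T}\ge0$ as a distribution. Since $\mathcal{T}$ is smooth, the inequality holds pointwise. This is \eqref{eq:box} with $\kappa=1$.
\end{proof}

\subsection{Convexity in one eigenvalue}\label{app:radial}

We first prove the fact needed when $\zeta$ is affine.

\begin{lemma}\label{lem:mode}
Let $V\sim Gamma(a,1)$, $V^*\sim Gamma(a+2,1)$ and $v>0$. The density of $V^*+\sqrt v\,\xi$ is log-concave with a unique mode $y_v$, and
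\[
\Pr(V+\sqrt v\,\xi>y_v)\ge\Pr(V>a+1).
\]
\end{lemma}
\begin{proof}
Let $u$ and $f$ be the densities of $V^*+\sqrt v\,\xi$ and $V+\sqrt v\,\xi$. Primes denote derivatives in the argument $y$, and dots denote derivatives in $v$. Both densities solve the heat equation: $\dot u=u''/2$ and $\dot f=f''/2$. The moment generating function of $u$ is $(1-s)^{-a-2}e^{vs^2/2}$, from which one checks that
\begin{equation}\label{eq:ode}
f=u+2u'+u'',\qquad vu''+(y+v)u'+(y-a-1)u=0.
\end{equation}
The density $u$ is log-concave, being a convolution of log-concave densities. Differentiating the second identity shows that at a mode,
\begin{equation}\label{eq:third}
vu'''+(y+v)u''+u=0.
\end{equation}
If $u''$ vanished there, then $u'''\ne0$, which is impossible at a maximum. So the mode is nondegenerate and unique. It is smooth in $v$, with $\dot y_v=-u'''/(2u'')$.

From now on, evaluate at $y_v$ and put $\beta=-u''/u>0$. By \eqref{eq:ode},
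\[
y_v=a+1+v\beta,\qquad f=(1-\beta)u,\qquad f'=2\beta(\dot y_v-1)u.
\]
In particular $\beta<1$. Also $\beta\le1/v$, because $u(y)e^{y^2/(2v)}$ is the Laplace transform of a positive measure and hence is log-convex.

We claim that $\dot\beta\le0$. Substituting $u'''=2\beta\dot y_vu$ and $\dot y_v=\beta+v\dot\beta$ into \eqref{eq:third} gives
\[
2v^2\beta\dot\beta=R,\qquad R:=(a+1)\beta-1+v\beta(1-\beta).
\]
At any zero of $R$ we have $\dot\beta=0$, and hence $\dot R=\beta(1-\beta)>0$. If $R$ were positive at some $v$, it would therefore stay positive, and $\beta$ would increase from then on. This contradicts $0<\beta\le1/v$, and the claim follows.

Finally, let $P(v)=\int_{y_v}^\infty f$. Then
\[
\dot P=-\tfrac12f'-f\dot y_v=u(\beta-\dot y_v)=-uv\dot\beta\ge0.
\]
As $v\to0$ we have $y_v\to a+1$, because $0<\beta<1$. Thus $P(v)\ge P(0+)=\Pr(V>a+1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:radial}]
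Put $H=\Phi\circ\zeta$, a positive nondecreasing function. Differentiating the density of $sV$ gives
\begin{equation}\label{eq:laguerre}
t''(1)=\E\big[H(V)\big(V^2-2(a+1)V+a(a+1)\big)\big].
\end{equation}

For $b\ge0$, let $H_b(y)=\Phi(c_b+by)$, where $c_b$ is chosen so that $\E H_b(V)=t(1)$. The number $c_b$ is continuous in $b$, and $H_0$ is constant. As $b\to\infty$, $H_b$ tends almost everywhere to the indicator of $(q,\infty)$, where $\Pr(V>q)=t(1)$. We have
\[
\E[VH_0(V)]\le\E[VH(V)]<\E[V\mathbf{1}\{V>q\}].
\]
The first inequality holds because $H$ is nondecreasing. The second holds because $(y-q)(\mathbf{1}\{y>q\}-H(y))$ is nonnegative, and is positive for $y<q$. So for some finite $b$, the difference $\Delta=H-H_b$ satisfies
\begin{equation}\label{eq:match}
\E\Delta(V)=\E[V\Delta(V)]=0.
\end{equation}

By the convexity of $\zeta$, the set $\{\Delta<0\}$ is an interval. If it is empty, then $\Delta=0$ almost everywhere. Otherwise call its endpoints $y_1\le y_2$. If $y_2=\infty$, then $\E[(V-y_1)\Delta(V)]<0$, contrary to \eqref{eq:match}. So $y_2$ is finite and $(y-y_1)(y-y_2)\Delta(y)\ge0$. In all cases $\E[V^2\Delta(V)]\ge0$. By \eqref{eq:laguerre} and \eqref{eq:match},
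\[
t''(1)\ge t_b''(1),\qquad t_b(s):=\E H_b(sV).
\]

If $b=0$, the right-hand side is zero. Otherwise put $v=b^{-2}$ and $y_*=-c_b/b$. With $u$ the density of $V^*+\sqrt v\,\xi$,
\[
t_b(1)=\Pr(V+\sqrt v\,\xi>y_*),\qquad t_b''(1)=\E[V^2H_b''(V)]=-a(a+1)\,u'(y_*).
\]
Since $t_b(1)=t(1)\le\Pr(V>a+1)$, Lemma \ref{lem:mode} gives $y_*\ge y_v$. Hence $u'(y_*)\le0$.
\end{proof}

\subsection{Convexity without orthogonal invariance}\label{app:general}

\begin{proof}[Proof of Lemma \ref{lem:general}]
{\em Smoothing.} Write $\zeta=\sup_j\ell_j$ for a sequence of affine functions $\ell_j$. Each $\ell_j$ is nondecreasing, since it lies below a nondecreasing function that is finite somewhere. The functions
\[
\frac1k\log\sum_{j\le k}e^{k\ell_j(\mat{Y})}+\frac1k\tr\mat{Y}
\]
are convex and nondecreasing, and they converge pointwise to $\zeta$. Both $t(1)$ and $t''(1)$ are expectations of $\Phi(\zeta(\ggt))$ times fixed polynomials in $\mat{g}$, so they pass to the limit. Also $10^{-3}<\Phi(-3)$. We may therefore assume that $\zeta$ is one of these smooth functions, and that
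\[
t(1)=\Phi(-\eta),\qquad\eta\ge3.
\]

Let $X$, $D$ and $K$ be the value and the first two derivatives of $s\mapsto\zeta(s\ggt)$ at $s=1$. They grow at most polynomially in $\mat{g}$. The variable $X$ has no atoms, since it is strictly increasing along rays. Put $L=-\zeta(\mat{0})$. Monotonicity and convexity give
\begin{equation}\label{eq:XD}
0\le X+L\le D.
\end{equation}
We write $t'$ and $t''$ for the derivatives at $1$, so that $t'=\E[\varphi(X)D]\geq 0$.

\medskip
{\em Case 1: $L\ge2\eta$.} The map $(\theta,\mat{g})\mapsto\ggt/\theta$ is convex for $\theta>0$. So Theorem \ref{thm:ehrhard} applies to the sets
\[
E_\theta=\{(\mat{g},z):\zeta(\ggt/\theta)\le z\},\qquad F(\theta):=\gamma(E_\theta)=1-t(1/\theta).
\]
It gives $F''(1)\le-\eta F'(1)^2/\varphi(\eta)$, that is,
\begin{equation}\label{eq:global}
t''\ge t'\big(\eta\,t'/\varphi(\eta)-2\big).
\end{equation}

Next, $\gamma(sE_1)=1-\E\,\Phi(s\zeta(\ggt/s^2))$. Differentiating at $s=1$ and using Lemma \ref{lem:ball}, we get
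\[
\eta\varphi(\eta)\le\E[\varphi(X)(2D-X)].
\]
By \eqref{eq:XD} and $L\geq2\eta$, we have $-X\le D+2(-X-\eta)$. For $r\ge\eta$,
\[
2(r-\eta)\varphi(r)\le2(r-\eta)e^{-\eta(r-\eta)}\varphi(\eta)\le\varphi(\eta)/\eta,
\]
and for $r<\eta$ the left-hand side is negative. Hence $\eta\varphi(\eta)\le3t'+\varphi(\eta)/\eta$. This gives $\eta t'/\varphi(\eta)\ge(\eta^2-1)/3>2$, and \eqref{eq:global} shows that $t''\ge0$.

\medskip
{\em Case 2: $L<2\eta$.} Let $\tau_z(s)=\Pr(\zeta(s\ggt)>z)$. Its first two derivatives in $s$ are bounded near $s=1$, uniformly in $z$. For integrable $f$, define
\[
J(f)=\int f(z)\,\tau_z''(1)\,dz.
\]
Since $t(s)=\int\varphi(z)\tau_z(s)\,dz$, we have $t''=J(\varphi)$. Put $z_0=-\sqrt{\eta^2-3}$ and
\[
w(z)=\begin{cases}\varphi(z),&z\le z_0,\\ \varphi(z_0),&z_0\le z\le-1,\\ \varphi(z_0)|z|,&-1\le z\le0,\\ 0,&z\ge0.\end{cases}
\]
We bound $J(\varphi-w)$ and $J(w)$ in terms of
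\[
I:=\int_{-1}^0\tau_z'(1)\,dz=\E[D\,\mathbf{1}\{-1<X<0\}]\ge0.
\]

{\em The bound for $\varphi-w$.} Let $C_z=\{\mat{g}:\zeta(\ggt)\le z\}$ and $\rho(z)=\Phi^{-1}(\gamma(C_z))$. The function $\rho$ is nondecreasing, and it is concave by Theorem \ref{thm:ehrhard}. The closed convex planar set $\{(z,r):r\le\rho(z)\}$ has Gaussian measure $1-t(1)=\Phi(\eta)$. By Lemma \ref{lem:ball}, it contains the centered disc of radius $\eta$. Therefore
\[
\rho(z)\ge\sqrt3\quad\text{for }z\ge z_0,\qquad\rho(z)\ge\sqrt8\quad\text{for }z\ge-1.
\]

For $z\ge z_0$, put $F_z(s)=\gamma(sC_z)$. Lemma \ref{lem:ball}, applied now to $C_z$, gives $F_z''(1)\le-\rho(z)^2F_z'(1)$. Since $\tau_z(s)=1-F_z(s^{-1/2})$,
\[
\tau_z''(1)=-\tfrac14F_z''(1)-\tfrac34F_z'(1)\ge\tfrac12\big(\rho(z)^2-3\big)\tau_z'(1)\geq 0.
\]
The function $\varphi-w$ is nonnegative and vanishes for $z\le z_0$. Hence
\begin{equation}\label{eq:gain}
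J(\varphi-w)\ge\tfrac52\big(\varphi(1)-\varphi(z_0)\big)I.
\end{equation}

{\em The bound for $w$.} For $\theta>0$, define
\[
X_\theta=\theta\big(\zeta(\ggt/\theta)+L\big)-L.
\]
The perspective $(\theta,\mat{Y})\mapsto\theta\zeta(\mat{Y}/\theta)$ is convex, and it is nondecreasing in $\mat{Y}$. So $X_\theta$ is jointly convex in $(\theta,\mat{g})$. At $\theta=1$, its value and first two derivatives in $\theta$ are $X$, $X+L-D$ and $K$.

For $b\in[z_0,0]$, let $\psi_b(y)=\Phi^{-1}(\Phi(b)\Phi(y))$. This function is concave, by Theorem \ref{thm:ehrhard} applied to the quadrants $(-\infty,b]\times(-\infty,y]$. The variable $\psi_b(\xi)$ has density $\varphi(z)\mathbf{1}\{z\le b\}/\Phi(b)$. Put
\[
U_b(\theta)=\Pr\big(X_\theta>\psi_b(\xi)\big).
\]
The set $\{(\theta,\mat{g},y):X_\theta\le\psi_b(y)\}$ is convex, so $\Phi^{-1}\circ U_b$ is convex by Theorem \ref{thm:ehrhard}.

We also have $U_b(\theta)\le\E\,\Phi(X_\theta)/\Phi(z_0)$. At $\theta=1$ this bound equals $\Phi(-\eta)/\Phi(z_0)$, which is at most $e^{-3/2}$ because $\Phi(-r)e^{r^2/2}$ is decreasing. So on a neighborhood of $\theta=1$ that does not depend on $b$, every $U_b$ is below $1/2$. Since $\Phi$ is convex and increasing on $(-\infty,0]$, every $U_b$ is convex on that neighborhood.

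The ratio $w/\varphi$ is nonincreasing, equals one for $z\le z_0$, and vanishes for $z\ge0$. Thus $w$ is a nonnegative mixture of the densities of the variables $\psi_b(\xi)$. With $\Omega(z)=\int_{-\infty}^zw$, the function $\theta\mapsto\E\,\Omega(X_\theta)$ is the same mixture of the $U_b$, and so it is convex near $1$. We may differentiate twice under the expectation, since $w$ is Lipschitz and piecewise smooth and $X$ has no atoms. This gives
\[
\E\big[w'(X)(D-X-L)^2+w(X)K\big]\ge0.
\]
On the other hand, $\int w(z)\tau_z(s)\,dz=\E\,\Omega(\zeta(s\ggt))$, so
\[
J(w)=\E\big[w'(X)D^2+w(X)K\big]\ge\E\big[w'(X)(X+L)(2D-X-L)\big].
\]
By \eqref{eq:XD}, the product $(X+L)(2D-X-L)$ is nonnegative, and it is at most $2LD\le4\eta D$ when $X<0$. The derivative $w'$ is negative only on $(-1,0)$, where it equals $-\varphi(z_0)$. Therefore
\begin{equation}\label{eq:loss}
J(w)\ge-4\eta\,\varphi(z_0)\,I.
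\end{equation}

For $\eta\ge3$, both $\varphi(z_0)$ and $\eta\varphi(z_0)$ decrease with $\eta$. So $\varphi(z_0)\le\varphi(\sqrt6)<0.02$ and $4\eta\varphi(z_0)<0.24$. Also $\varphi(1)>0.24$. Adding \eqref{eq:gain} and \eqref{eq:loss} gives $t''\ge(0.55-0.24)I\ge0$.
\end{proof}

\end{document}
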